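# Approximability of maximum flow under individual delay constraints in trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We are given a tree network and a set of connections, each with its own delay bound. The delay of a link grows with its load, and a bound is enforced only if its connection carries flow. The goal is to maximize the total flow. Bonami, Mazauric and Vaxès proved that this problem is NP-hard for proportional delays with capacities. We determine its approximability up to an arbitrarily small loss in the exponent.

We first give a randomized polynomial time $O(\sqrt k)$-approximation algorithm for trees of Strahler number $k$, and hence an $O(\sqrt{\log n})$-approximation for trees with $n$ nodes. It applies to all monotone quality of service constraints that can be checked in polynomial time, given an estimate of the largest flow that one connection can carry. Under the same assumptions, we give a Polynomial Time Approximation Scheme for paths. We finally prove that the exponent $1/2$ is optimal, already for proportional delays with individual bounds and no capacities. For every $\varepsilon>0$, the ratio $k^{1/2-\varepsilon}$ is NP-hard for all large $k$, and the ratio $(\log n)^{1/2-\varepsilon}$ is impossible in polynomial time unless NP has quasi-polynomial time algorithms.

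**Keywords:** Maximum flow, on-off delay constraints, trees, Strahler number, linear programming, hardness of approximation.

## 1 Introduction

A communication network serves several classes of traffic, each with its own bound on the end to end delay. The delay of a link depends on its load, and an unused route has no bound to meet. The constraints are therefore of the on-off type, and the admissible flows do not form a convex set.

Ben-Ameur and Ouorou [2] and Hijazi et al. [13] developed convex relaxations for such constraints. Correa, Schulz and Stier-Moses [7] studied the minimization of the largest delay. Recently, Ben-Ameur et al. [1] obtained a stronger relaxation, an approximation algorithm and strong NP-hardness for concurrent flow with M/M/1 delays.

The work closest to ours is that of Bonami, Mazauric and Vaxès [4], who maximize the total flow under proportional delays. For a common delay bound, they give two 2-approximation algorithms on paths, and they point out that neither extends to trees. For individual bounds and capacities, they prove NP-hardness on trees. They also give an approximation scheme when the intersection graph of the routes has bounded treewidth and the flows that the connections can carry alone are within a constant factor of each other. They ask whether the problem is in APX, and whether the ratio 2 can be improved on paths.

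To our knowledge, for trees with individual bounds, no polylogarithmic approximation and no hardness of approximation have been published. We show that the right ratio is essentially $\sqrt{\log n}$. It is the same for proportional delays as for arbitrary monotone constraints.

Section 1.1 defines the problem and Section 1.2 gives an example. Section 1.3 contains two basic lemmas, and Section 1.4 lists the results.

### 1.1 Problem formulation and model

Let $G=(V,E)$ be a rooted tree with $n$ nodes. For $j=1,\dots,m$, connection $j$ has distinct ends $s_j,t_j$, joined by the path $P_j$. A flow is a vector $x\in\mathbb R_+^m$. We write $|x|=\sum_jx_j$ and $x(B)=\sum_{j\in B}x_j$. The load of an edge $e$ is $f_e(x)=\sum_{j:e\in E(P_j)}x_j$.

Given rational coefficients $\alpha_e>0$ and bounds $\lambda_j>0$, the *Proportional problem* is

$$
\begin{cases}
\text{Max} & |x|\\
&\sum_{e\in E(P_j)}\alpha_ef_e(x)\le\lambda_j\quad\text{for all } j \text{ such that } x_j>0\\
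&x\ge0.
\end{cases}
$$

Our algorithms work for the more general *Monotone problem*. Here each connection *accepts* some vectors $h\in\mathbb R_+^E$ and rejects the others. We require that if $j$ accepts $h$, and $h'_e\le h_e$ on all edges of $P_j$, then $j$ accepts $h'$. A flow $x$ is *admissible* if every $j$ with $x_j>0$ accepts $f(x)$. We denote by OPT the supremum of $|x|$ over the admissible flows.

This model covers capacities and all nondecreasing delay functions, including M/M/1 delays and propagation delays. A demand $x_j\le d_j$ is modeled by extending $P_j$ with a private edge of capacity $d_j$.

We make two standing assumptions on the Monotone problem.

- Acceptance of a rational vector can be decided in polynomial time.
- We know a rational $u>0$ such that some connection alone can carry $u$, and no connection alone can carry more than $2u$.

Both hold for the Proportional problem, with or without capacities and demands. We scale so that $u=1$. Then $1\le\mathrm{OPT}\le2m$.

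A *line* is a path of $G$ that only goes downwards, possibly a single node. The *Strahler number* $k$ is the least integer such that $V$ can be partitioned into lines with every root-to-leaf path meeting at most $k$ of them. An optimal partition is built bottom-up, by attaching each node to the line of a child whose subtree has the largest Strahler number. The number increases only when two children tie for the largest value, so $k\le1+\log_2n$.

### 1.2 Example

Let $G$ be a path with $N\ge2$ edges and $\alpha_e=1$. Each edge has a short connection with bound 1, and one long connection with bound $N^2$ uses the whole path. We can send one unit on every short connection, or $N$ units on the long one. Both flows are admissible and have value $N$. Their average puts load $(N+1)/2$ on every edge, which is far above the bound of the short connections.

Thus one heavy connection can disable many light ones placed in series. Our algorithm removes such conflicts by cutting the tree into pieces. Our reduction nests them.

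### 1.3 Preliminaries

For an edge $e$, let $T_e$ be the set of nodes below $e$. Let $g_e(x)$ be the total flow of the connections that have at least one end in $T_e$. The map $g$ is linear, and $f_e(x)\le g_e(x)$. We say that $z$ *exceeds $x$ on $j$* if $g_e(z)>g_e(x)$ for some edge $e$ of $P_j$.

The first lemma is a form of the classical maximal inequality of Ville and Doob.

**Lemma 1** *For all $x,z\in\mathbb R_+^m$, the set $B$ of connections on which $z$ exceeds $x$ satisfies $x(B)\le2|z|$.*

**Proof.** Let $F$ be the set of topmost edges with $g_e(z)>g_e(x)$. The sets $T_e$, $e\in F$, are disjoint, and every $j\in B$ has an end in one of them. Hence $x(B)\le\sum_{e\in F}g_e(x)\le\sum_{e\in F}g_e(z)\le2|z|$. □

**Lemma 2** *Let $x$ be a flow and let $\eta>0$. For $Y\subseteq V$, put $\mu(Y)=\sum_jx_j|\{s_j,t_j\}\cap Y|$. One can remove edges of total load at most $2\eta|x|$ so that every remaining edge $e$ satisfies $f_e(x)\ge\eta\,\mu(S\cap T_e)$, where $S$ is the component containing $e$.*

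**Proof.** Process the edges bottom-up. When $e$ is reached, let $Y_e$ be the set of nodes of $T_e$ still connected to the lower end of $e$. Remove $e$ if $f_e(x)<\eta\mu(Y_e)$. The sets $Y_e$ of the removed edges are disjoint and $\mu(V)=2|x|$, which bounds their total load. For a remaining edge, $Y_e=S\cap T_e$. □

**Definition 1** *A* cluster *is a pair $(S,x)$, where $S$ is a subtree and every $j$ with $x_j>0$ has its path in $S$ and accepts $g(x)$. A* packing *is a family of node-disjoint clusters. Its value is the total flow of its clusters.*

Since $f\le g$, the sum of the flows of a packing is admissible.

**Corollary 1** *There is a packing of value at least $\max(1,\mathrm{OPT}/16)$.*

**Proof.** A connection that can carry one unit alone forms a cluster of value 1. Now take an admissible $x$ with $|x|\ge\mathrm{OPT}/2$, and apply Lemma 2 with $\eta=1/4$. For each component $S$, let $x^S$ be the restriction of $x/4$ to the connections inside $S$. On the edges of $S$ we have $g_e(x^S)\le\mu(S\cap T_e)/4\le f_e(x)$. So $(S,x^S)$ is a cluster, and the total value is at least $|x|/8$. □

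### 1.4 Contributions

- In Section 2, we give a randomized $O(\sqrt k)$-approximation algorithm for the Monotone problem on trees (Theorem 1). The ratio does not depend on the number of connections, on the delay functions or on the delay bounds.

- In Section 3, we give a Polynomial Time Approximation Scheme for the Monotone problem on paths (Theorem 2). Any number of connections may share an edge. This answers the question of [4] on the ratio 2.

- In Section 4, we prove hardness within $k^{1/2-\varepsilon}$ and $(\log n)^{1/2-\varepsilon}$ for the Proportional problem on trees, under polynomial and quasi-polynomial reductions respectively (Theorem 3). So the version of the problem of [4] with individual bounds is not in APX unless P = NP, even on trees.

Several tools come from earlier work. The algorithm uses the round-or-cut method of Carr et al. [5] and the tree sampling of Garg, Konjevod and Ravi [9]. Inflating the sampling probabilities so that both ends of a pair are selected is an idea used for label cover in [6]. The reduction nests a gadget along a tree, as Halperin and Krauthgamer [11] do for the group Steiner problem. The gadget is the noise test of Khot et al. [14], and we analyze its powers by adapting the vector-valued approach of Dinur and Steurer [8] to parallel repetition.

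## 2 Approximation algorithm for trees using linear programming

**Theorem 1** *For the Monotone problem on a tree of Strahler number $k$, a randomized polynomial time algorithm returns an admissible flow of expected value $\Omega(\mathrm{OPT}/\sqrt k)$. In particular, its approximation ratio is $O(\sqrt{\log n})$.*

By Corollary 1, it suffices to find a good packing. We first derive linear inequalities that hold for every cluster (Lemma 3). We then show how to sample one cluster (Lemma 4), and we finally combine the clusters. We make no attempt to optimize the constants.

### 2.1 Valid inequalities for one cluster

Let $K=\lceil\log_4k\rceil$. Fix the following data:

- a subtree $T$ with top node $r$, and the set $J$ of connections inside $T$;
- a vector $x\ge0$ supported on $J$;
- a *level function* $\ell:T\to\{0,\dots,K\}$, nondecreasing downwards, with $\ell(r)=0$.

In Section 2.2, a node $v$ will be sampled with probability $2^{-\ell(v)}$.

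A *mark* is either $r$ or a node whose level is larger than that of its parent. A *pair* $\pi=\{a,b\}$ consists of two marks, possibly equal, named so that $\ell(a)\le\ell(b)$. Put $d_\pi=K-\ell(a)$, except that $d_{\{r,r\}}=0$. Define

$$b_\pi=b,\qquad \omega_\pi=2^{\ell(a)+\ell(b)},\qquad \theta_\pi=\tfrac1{100}(4/5)^{d_\pi}.$$

For $j\in J$, let $Q_j$ be the union of the paths from $r$ to $s_j$ and to $t_j$. Let $\Pi_j$ be the set of pairs with both marks in $Q_j$. The tree $Q_j$ has at most two marks of each level. So at most $4(d+1)$ pairs of $\Pi_j$ have $d_\pi=d$, and

$$\sum_{\pi\in\Pi_j}\theta_\pi\le\frac4{100}\sum_{d\ge0}(d+1)(4/5)^d=1.\tag{1}$$

Let $x^\pi$ be the restriction of $x$ to the connections $j$ with $\pi\in\Pi_j$. By (1),

$$\sum_\pi\theta_\pi|x^\pi|\le|x|.\tag{2}$$

With $\gamma=1/(8\cdot10^6)$, define

$$z^\pi=\gamma\,\omega_\pi\theta_\pi^{-2}\,x^\pi,\qquad h^j_e=\max_{\pi\in\Pi_j}g_e(z^\pi),\qquad B=\{j\in J: j\text{ rejects }h^j\}.$$

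All these objects can be computed from $(T,x,\ell)$ in polynomial time.

**Lemma 3** *Every cluster $(S,x^*)$ with $r\in S\subseteq T$ satisfies*
$$x^*(B)\le2\sum_{\pi:\,b_\pi\in S}|z^\pi|.$$

**Proof.** Let $j\in B$ with $x_j^*>0$. This connection accepts $g(x^*)$ and rejects $h^j$. By monotonicity, $z^\pi$ exceeds $x^*$ on $j$ for some $\pi\in\Pi_j$. Moreover $Q_j\subseteq S$, so $b_\pi\in S$. Apply Lemma 1 to each pair with $b_\pi\in S$, and sum. □

### 2.2 Sampling one cluster

**Lemma 4** *Let $\beta=\gamma/8$ and suppose that $x(B)\le|x|/4$. One can sample in polynomial time a cluster $(S,X')$ with $r\in S\subseteq T$ such that $\Pr[v\in S]=2^{-\ell(v)}$ for all $v\in T$, and $\mathbb E|X'|\ge\beta|x|/2$.*

**Proof.** Declare the edges of $T$ *open* independently. The edge from a node $v$ to its child $v'$ is open with probability $2^{\ell(v)-\ell(v')}$. Thus an edge is always open unless its lower end is a mark. Let $S$ be the open component of $r$, which has the required marginals.

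Let $q_j$ be the probability that all edges of $Q_j$ are open. Set $X_j=\beta x_j/q_j$ if they are, and $X_j=0$ otherwise. Let $X'$ be the restriction of $X$ to the connections that accept $g(X)$. Then $(S,X')$ is a cluster. It remains to bound its value.

For a pair $\pi$, let $R_\pi$ be the union of the paths from $r$ to its two marks. Set $X^\pi_i=\beta x_i^\pi/q_i$ if all edges of $Q_i$ outside $R_\pi$ are open, and $X_i^\pi=0$ otherwise. If $x_i^\pi>0$, then $R_\pi\subseteq Q_i$. Also, $R_\pi$ is open with probability at least $1/\omega_\pi$. Therefore

$$\mathbb E|X^\pi|\le\beta\omega_\pi|x^\pi|.$$

Let $\mathcal E_j$ be the event that $X^\pi/\theta_\pi$ exceeds $z^\pi$ on $j$ for some $\pi\in\Pi_j$. For a fixed $\pi$, Lemma 1 shows that the connections on which this happens have total $z^\pi$-value at most $2|X^\pi|/\theta_\pi$. By the definition of $z^\pi$ and (2),

$$\sum_jx_j\Pr[\mathcal E_j]\le\sum_\pi\frac{\theta_\pi^2}{\gamma\omega_\pi}\cdot\frac{2\beta\omega_\pi|x^\pi|}{\theta_\pi}\le\frac{2\beta}{\gamma}|x|=\frac{|x|}4.\tag{3}$$

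Fix $j\in J$. Let $X^{(j)}$ be the vector obtained in place of $X$ when, in the same sample, we force the edges of $Q_j$ to be open. By independence, it has the law of $X$ conditioned on $Q_j$ being open. We claim that

$$X^{(j)}\le\sum_{\pi\in\Pi_j}X^\pi.\tag{4}$$

Suppose that $X^{(j)}_i>0$. Then the edges of $Q_i$ outside $Q_j$ are open. On each of the paths from $r$ to $s_j$ and to $t_j$, take the last mark that belongs to $Q_i$. These two marks form a pair $\pi\in\Pi_i\cap\Pi_j$. The lower end of an edge of $Q_i\cap Q_j$ outside $R_\pi$ is not a mark, so such an edge is also open. Hence $X_i^\pi=X_i^{(j)}$, which proves (4).

If $\mathcal E_j$ does not occur, then (4) and (1) give, on every edge $e$ of $P_j$,

$$g_e(X^{(j)})\le\sum_{\pi\in\Pi_j}\theta_\pi\,g_e(z^\pi)\le h_e^j.$$

If moreover $j\notin B$, then $j$ accepts $g(X^{(j)})$. Using (3), we conclude that

$$\mathbb E|X'|\ge\sum_{j\notin B}\beta x_j\,(1-\Pr[\mathcal E_j])\ge\beta|x|/2.\qquad\square$$

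### 2.3 Proof of Theorem 1

**Regions.** Fix an optimal partition into lines. A *segment* $I$ is a subpath of a line, and $r_I$ is its top node. There are at most $n^2$ segments. The *region* $T_I$ is the subtree formed by the nodes $v$ such that the path from the root to $v$ meets the line of $I$ and has its last node of that line in $I$.

The *type* of a subtree $S$ is its intersection $I$ with the line through its top node. Thus $r_I\in S\subseteq T_I$, and the clusters of a packing have distinct types.

A node $v$ belongs to the regions of at most $k$ of these types. Indeed, the path from the root to $v$ meets at most $k$ lines, and its last node on each of them belongs to at most one cluster.

**The linear program.** We use a variable $p_{I,v}$ for each $v\in T_I$, and a variable $x_{I,j}$ for each connection $j$ inside $T_I$. They represent the node set and the flow of the cluster of type $I$. Write $y_I=p_{I,r_I}$. For a target $\tau\ge1$, the basic constraints are

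$$
\begin{cases}
\sum_{I,j}x_{I,j}\ge\tau\\
\sum_{I:v\in T_I}p_{I,v}\le1,\qquad\sum_{I:v\in T_I}y_I\le k&v\in V\\
0\le p_{I,v'}\le p_{I,v}&v'\text{ a child of }v\text{ in }T_I\\
0\le x_{I,j}\le2y_I,\qquad y_I\ge 0.
\end{cases}\tag{5}
$$

Let $\delta=1/(2nm)$. Consider any segment $I$, any level function $\ell$ on $T_I$, and any vector $x$ on the connections inside $T_I$ with entries in $\delta\mathbb Z\cap[0,2]$. Construct $B$ and the $z^\pi$ from $(T_I,x,\ell)$, and add the constraint

$$\sum_{j\in B}x_{I,j}\le2\sum_\pi|z^\pi|\,p_{I,b_\pi}.\tag{6}$$

There are finitely many such constraints, and each has polynomial encoding length. By Lemma 3, every packing of value at least $\tau$ gives a solution of (5) and (6).

**Separation.** We run the ellipsoid method [10] with the following oracle. Given a point, it first checks (5). Then, for each $I$ with $y_I>0$, it tests a single constraint (6), chosen as follows. Put $p(v)=p_{I,v}/y_I$.

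- The vector $x=\hat x^I$ is obtained by rounding each $x_{I,j}/y_I$ down to a multiple of $\delta$.
- The level $\ell(v)$ is the largest $l\in\{1,\dots,K\}$ with $p(v)\le2^{-K-l}$, or 0 if there is none.

The oracle returns a violated constraint if it finds one. Otherwise we stop and keep the point. Until we stop, the answers are those of a true separation oracle. So, if the program is feasible, we obtain in polynomial time a point that passes all the tests.

We try all powers of two $\tau\in[1,2m]$ and keep the largest one for which a point is obtained. By Corollary 1, $\tau\ge\mathrm{OPT}/32$. Constraints (5) give $\sum_Iy_I\le n$, so

$$\sum_Iy_I|\hat x^I|\ge\tau-nm\delta\ge\tau/2.\tag{7}$$

**Sampling.** Fix $I$ with $y_I>0$. Every pair satisfies

$$\omega_\pi\,p(b_\pi)\le2^{-d_\pi}\le10^6\theta_\pi^3.$$

The first inequality is an equality for $\{r_I,r_I\}$. For any other pair, $\ell(b_\pi)\ge1$, and it follows from $p(b_\pi)\le2^{-K-\ell(b_\pi)}$. The second inequality holds because $1/2\le(4/5)^3$.

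The tested constraint and (2) now give

$$\hat x^I(B)\le2\sum_\pi|z^\pi|\,p(b_\pi)\le2\cdot10^6\gamma\,|\hat x^I|=|\hat x^I|/4.$$

So Lemma 4 applies. We use it to sample a cluster $(S_I,X'_I)$ independently for each such $I$.

**Removing conflicts.** The choice of $\ell$ gives $2^{-\ell(v)}\le2^{-K}+2^{K+1}p(v)$. By (5), every node $v$ satisfies

$$\sum_Iy_I\Pr[v\in S_I]\le\Gamma:=k2^{-K}+2^{K+1}\le5\sqrt k.$$

Select each $I$ independently with probability $y_I/(2\Gamma)$. Keep a selected cluster if its top node belongs to no other selected cluster. When two subtrees intersect, one of them contains the top node of the other. So the clusters that are kept form a packing.

Conditioned on being selected and on its own sample, a cluster is kept with probability at least $1/2$. By (7), the expected value of the packing is at least

$$\sum_I\frac{y_I}{4\Gamma}\cdot\frac{\beta|\hat x^I|}2\ge\frac{\beta\tau}{16\Gamma}=\Omega(\mathrm{OPT}/\sqrt k).\qquad\square$$

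## 3 Polynomial Time Approximation Scheme when $G$ is a path

On a path, the load in each piece given by Lemma 2 is close to a step function with a bounded number of steps. We can enumerate these functions.

**Theorem 2** *The Monotone problem admits a deterministic Polynomial Time Approximation Scheme when $G$ is a path, with or without demands.*

**Proof.** Let $1/\varepsilon\ge7$ be an integer. Enumerate all subpaths $S$, and all functions $c$ on the edges of $S$ that have at most $\varepsilon^{-3}+1$ constant pieces and take values in $(\varepsilon/n)\mathbb Z\cap[0,2m]$. For each choice, keep the connections inside $S$ that accept $c$. Maximize their total flow subject to the capacities $c$ and to the demands. This is a linear program, and its solution is admissible. Finally, choose by dynamic programming a family of node-disjoint subpaths of maximum total value. The running time is polynomial for fixed $\varepsilon$.

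Let $x$ be admissible. Root $G$ at one end and apply Lemma 2 with $\eta=\varepsilon$. Discarding the connections that use a removed edge costs at most $2\varepsilon|x|$.

Consider a component $S$ with $\mu(S)>0$. Group its edges into blocks according to the index $\lfloor\mu(S\cap T_e)/(\varepsilon^3\mu(S))\rfloor$. There are at most $\varepsilon^{-3}+1$ blocks, and $f(x)$ varies by at most $\varepsilon^3\mu(S)$ in each. On each block, let $c$ be the minimum of $f(x)$, rounded down to a multiple of $\varepsilon/n$. Every connection inside $S$ that carries flow accepts $c$.

Discard the connections inside $S$ that use a block of index less than $\varepsilon^{-2}$. They all have an end in one set of $\mu$-value less than $\varepsilon\mu(S)$. Over all components, this costs at most $2\varepsilon|x|$.

In the other blocks, Lemma 2 gives $f_e(x)\ge\varepsilon^2\mu(S)$, so $c_e\ge(1-\varepsilon)f_e(x)-\varepsilon/n$. Multiply the remaining flow by $1-\varepsilon$, and then delete at most $\varepsilon/n$ units per edge. The result respects $c$. So the algorithm finds a flow of value at least $(1-5\varepsilon)|x|-\varepsilon$. Since $x$ is arbitrary and $\mathrm{OPT}\ge1$, this value is at least $(1-6\varepsilon)\mathrm{OPT}$. □

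## 4 Hardness of approximation for trees

**Theorem 3** *Let $0<\varepsilon<1/2$. Consider the Proportional problem on trees, with individual delay bounds and without capacities or demands.*

1. *For every sufficiently large constant $k$, it is NP-hard to approximate within $k^{1/2-\varepsilon}$ on trees of Strahler number at most $k$.*
2. *It has no polynomial time $(\log n)^{1/2-\varepsilon}$-approximation algorithm unless $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{\mathrm{polylog}})$.*

Our reductions are deterministic gap reductions. The same bounds therefore hold for randomized algorithms, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and $\mathrm{NP}\not\subseteq\mathrm{BPTIME}(2^{\mathrm{polylog}})$ respectively.

We first turn a bipartite gadget into a tree (Lemma 5). We then construct the gadget from a unique game (Lemmas 6 to 9).

### 4.1 Construction of the tree

A *pattern* consists of:

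- a finite probability space $(\Omega,w)$ with positive rational weights;
- a partition of $\Omega$ into *groups*;
- a rational distribution $W$ on $\Omega\times\Omega$ with both marginals equal to $w$;
- an integer $L\ge2$.

For $\delta,\delta':\Omega\to[0,1]$, let $\Phi(\delta,\delta')$ be the maximum of $\sum_{a,b}\varphi(a,b)$ subject to

$$0\le\varphi(a,b)\le W(a,b)\,\delta(a)\,\delta'(b)\quad\text{for all } a,b,$$

$$\varphi(O\times\Omega)\le w(O)/L,\qquad\varphi(\Omega\times O)\le w(O)/L\quad\text{for every group }O.$$

**Lemma 5** *From a pattern of encoding length $N$, one can construct in time $(NL)^{O(L)}$ an instance of the Proportional problem on a tree of Strahler number at most $2L+2$, with the following properties.*

1. *If $w(Y)=1/L$, then $\mathrm{OPT}\ge\frac L2\,\Phi(1_Y,1_Y)$.*
2. *If $\psi\ge1/L$ and $\Phi(\delta,\delta')\le\psi\left(\frac{\mathbb E\delta+\mathbb E\delta'}2+\frac1L\right)$ for all $\delta,\delta'$, then $\mathrm{OPT}\le15\psi$.*

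**Proof.** Let $M=21L^3$.

*The tree.* A *spine* is a downward path $v_0,\dots,v_M$ with a level and a weight. We start from one spine of level 1 and weight 1. Each edge $v_{i-1}v_i$ of a spine is the *central edge* of a *copy* $C$ of the pattern. The copy has the level of the spine, and its weight $\mathrm{wt}(C)$ is that of the spine divided by $M$.

The left side of $C$ has one node for each group $O$, joined to $v_{i-1}$ by a *trunk*. This node has one child for each $a\in O$, called a *site*, of weight $\mathrm{wt}(C)w(a)/2$. The right side of $C$ is built in the same way below $v_i$.

If $C$ has level $l<L$, each of its sites is the top node of a spine of level $l+1$ with the weight of that site. The sites of level $L$ are called *terminals*. The copies of each level have total weight 1, and the terminals below a site have the same total weight as that site. The *terminals of $C$* are those below its sites, where a terminal counts as lying below itself.

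*The connections.* Take a copy $C$, a left site $a$ and a right site $b$ with $W(a,b)>0$. For all terminals $s$ below $a$ and $s'$ below $b$, create a connection of $C$. It goes from a new leaf, joined to $s$ by a *private edge*, to $s'$.

We give each edge a nominal capacity, which only serves to define its coefficient.

| Edge of the copy $C$ | Nominal capacity $c_e$ |
|---|---|
| central edge, or edge above a site | $\mathrm{wt}(C)$ |
| trunk of the group $O$ | $\mathrm{wt}(C)\,w(O)/L$ |
| private edge of the connection above | $\mathrm{wt}(C)\,W(a,b)\,\frac{\mathrm{wt}(s)}{\mathrm{wt}(a)}\,\frac{\mathrm{wt}(s')}{\mathrm{wt}(b)}$ |

Let $Z=\sum_e1/c_e\ge1$. For a copy of level $l$, its edges get $\alpha_e=Z^{-l}/c_e$ and its connections get the bound $7Z^{-l}$.

Take the spines as lines, and every other node as a line by itself. A root-to-leaf path meets at most $2L+2$ lines. The bound on the construction time is clear.

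*Proof of 1.* Call a copy *active* if it lies below no site corresponding to an element of $Y$. The active copies have total weight $\sum_{l=1}^L(1-1/L)^{l-1}\ge L/2$.

Let $\varphi$ attain $\Phi(1_Y,1_Y)$. In each active copy $C$, give a connection between $a$ and $b$ the fraction $\varphi(a,b)/W(a,b)$ of the nominal capacity of its private edge. Then $C$ sends $\mathrm{wt}(C)\Phi(1_Y,1_Y)$ units. Distinct active copies use disjoint edges, because a copy only sends flow below its sites in $Y$.

A used connection of level $l$ has six edges of level $l$. Each has load at most $c_e$, and so delay at most $Z^{-l}$. Its other edges have larger levels and load at most 1. Their total delay is at most $Z^{-l-1}\sum_e1/c_e=Z^{-l}$. The flow is therefore admissible.

*Proof of 2.* Let $x$ be admissible. The delay bounds imply the following.

(∗) If a connection of $C$ carries flow, then each edge $e$ of $C$ on its path has total load at most $7c_e$.

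For a terminal $s$ of $C$, the private edges of the connections of $C$ that use $s$ have total nominal capacity $2\,\mathrm{wt}(s)$. A terminal belongs to $L$ copies. By (∗), the total flow that uses $s$ is at most $14L\,\mathrm{wt}(s)$.

Call a copy *live* if one of its connections carries flow. Call a connection *intruding* if it uses a terminal of a live copy of larger level than its own.

Consider a spine with a live copy, and let $C$ be the live copy closest to its top. A connection of smaller level that reaches a terminal of a live copy of this spine either uses a terminal of $C$ or crosses the central edge of $C$. Such connections carry at most $(14L+7)\mathrm{wt}(C)\le21L\,\mathrm{wt}(C)$ in total. The spines have total weight $L$. Hence the intruding connections carry at most $21L^2/M=1/L$.

Delete the intruding flow. The copies containing a given terminal have distinct levels, so each terminal is now used by at most one copy.

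For a left site $a$ of $C$, let $\delta_C(a)$ be the weighted fraction of the terminals below $a$ that $C$ still uses. Define $\delta'_C$ on the right side in the same way. Then

$$\sum_C\mathrm{wt}(C)\,\frac{\mathbb E\delta_C+\mathbb E\delta'_C}2\le1.$$

Let $\varphi(a,b)$ be the remaining flow of $C$ between $a$ and $b$, divided by $7\,\mathrm{wt}(C)$. By (∗) for the private edges and the trunks, $\varphi$ is feasible for $\Phi(\delta_C,\delta'_C)$. Since $\sum_C\mathrm{wt}(C)=L$, we obtain

$$|x|\le\frac1L+7\sum_C\mathrm{wt}(C)\,\Phi(\delta_C,\delta'_C)\le\frac1L+14\psi\le15\psi.\qquad\square$$

### 4.2 Construction of the pattern

A *unique game* is a bipartite multigraph with sides $U$ and $U'$, together with a permutation $\pi_e$ of $[R]$ for each edge $e=(u,v)$, where $u\in U$ and $v\in U'$. A labeling $\sigma$ satisfies $e$ if $\sigma(u)=\pi_e(\sigma(v))$. The *value* of the game is the largest fraction of edges that can be satisfied. We assume that there is no isolated vertex. A random vertex always means an end of a random edge.

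We use the following consequence of the 2-to-2 Games Theorem ([15]; see also [3]).

**Fact 1** *For every $\zeta>0$ there is an $R$ such that it is NP-hard to distinguish unique games on $[R]$ of value at least $1/3$ from those of value at most $\zeta$.*

We need some standard notation for real functions on $\mathbb Z_q^R$ with the uniform measure [17]. Write $g=\sum_{S\subseteq[R]}g_S$ for the orthogonal (Efron–Stein) decomposition. The noise operator $T_\rho$ keeps each coordinate with probability $\rho$ and otherwise resamples it, so that $T_\rho g=\sum_S\rho^{|S|}g_S$. For a fixed degree $D$, put

$$\mathrm{Inf}_i(g)=\sum_{S\ni i,\ |S|\le D}\|g_S\|_2^2.$$

Then $\sqrt{\mathrm{Inf}_i}$ is a seminorm, and $\sum_i\mathrm{Inf}_i(g)\le D\|g\|_2^2$.

**Fact 2** *For all integers $q,D\ge2$ there is a $\tau>0$, independent of $R$, with the following property. If $P:\mathbb Z_q^R\to\mathbb R$ has mean zero, degree at most $D$, and $\max_i\mathrm{Inf}_i(P)\le\tau\|P\|_2^2$, then $\|P\|_{2D}\le(2D)^{D/2}\|P\|_2$.*

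This follows from the invariance principle of Mossel, O'Donnell and Oleszkiewicz [16, Theorem 3.19]. Normalize $\|P\|_2=1$. That theorem bounds the uniform distance between the distribution function of $P$ and that of a Gaussian polynomial of degree at most $D$ and 2-norm 1. The bound depends only on $q,D,\tau$ and tends to 0 with $\tau$. By hypercontractivity [17, Chapters 9–11], the Gaussian polynomial has $2D$-norm at most $(2D-1)^{D/2}$, and both variables have $4D$-norm bounded in terms of $q$ and $D$. So the difference between their moments of order $2D$ tends to 0 with $\tau$.

Fix an integer $D\ge9$ and set

$$\kappa=(2D)^D+2,\qquad q=\kappa^{2D},\qquad\rho=1/\kappa,\qquad r=D/(D-1).$$

Let $\tau$ be given by Fact 2. An *orbit* is a set $\{\xi+(c,\dots,c):c\in\mathbb Z_q\}$. We write $\bar g$ for the function obtained by averaging $g$ over each orbit.

**Lemma 6** *Every $g:\mathbb Z_q^R\to\mathbb R_+$ satisfies $\|T_\rho g\|_2^2\le\kappa^3\|\bar g\|_2^2+\tau^{-1}\max_i\mathrm{Inf}_i(g)$.*

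**Proof.** We have $0\le g\le q\bar g$, so $\mathbb Eg^s\le q^{s-1}\mathbb E\bar g^s$. Hence $\|g\|_s\le q^{1-1/s}\|\bar g\|_2$ for $1\le s\le2$. Let $P=\sum_{1\le|S|\le D}g_S$. Since $\rho^{2D}q=1$,

$$\|T_\rho g\|_2^2\le(\mathbb Eg)^2+\|P\|_2^2+\rho^{2D}\|g\|_2^2\le2\|\bar g\|_2^2+\|P\|_2^2.$$

If $\max_i\mathrm{Inf}_i(g)>\tau\|P\|_2^2$, we are done. Otherwise, Hölder's inequality with $s=2D/(2D-1)$ and Fact 2 give

$$\|P\|_2^2=\langle g,P\rangle\le\kappa\|\bar g\|_2\,(2D)^{D/2}\|P\|_2.$$

So $\|P\|_2^2\le(2D)^D\kappa^2\|\bar g\|_2^2$. Finally, $2+(2D)^D\kappa^2\le\kappa^3$. □

The next lemma controls the influence term for many functions at once. Its proof uses correlated sampling, as in [8, 12]. We write $\mathbb E_{e\ni v}$ for the expectation over a random edge $e=(u,v)$ at $v$.

**Lemma 7** *For every $\eta>0$ there is a $\zeta>0$, depending only on $\eta$ and $r$, such that the following holds in every unique game of value at most $\zeta$. For any finite family of functions $a^\omega:U\times[R]\to\mathbb R_+$,*

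$$J(a):=\sum_\omega\mathbb E_v\max_i\big(\mathbb E_{e\ni v}\,a^\omega(u,\pi_e(i))\big)^2\le\eta\,\|N\|_r,\qquad\text{where } N(u)=\sum_{\omega,i}a^\omega(u,i)^2.$$

**Proof.** Let $i_v^\omega$ attain the maximum, and put

$$a_e^\omega=a^\omega(u,\pi_e(i_v^\omega)),\qquad b_v^\omega=\mathbb E_{e\ni v}a_e^\omega,\qquad n_u^\omega=\sum_ia^\omega(u,i)^2.$$

Jensen's inequality gives $\sum_\omega(b_v^\omega)^2\le\mathbb E_{e\ni v}N(u)$. In particular, $J(a)\le\mathbb EN$.

First suppose that $N\le1$ everywhere. Draw one common sequence of independent uniform pairs $(\omega,\theta)$ with $\theta\in[0,1]$.

- A vertex $u$ stops at the first pair with $\theta<n_u^\omega$. It takes the label $i$ with probability $a^\omega(u,i)^2/n_u^\omega$.
- A vertex $v$ stops at the first pair with $\theta<(b_v^\omega)^2$. It takes the label $i_v^\omega$.

A vertex that never stops takes any label. For $e=(u,v)$, let $m_e^\omega$ and $M_e^\omega$ be the minimum and the maximum of $n_u^\omega$ and $(b_v^\omega)^2$. We have $\sum_\omega M_e^\omega\le2$. So both ends stop at the same pair, with index $\omega$, with probability at least $m_e^\omega/2$. The value of the game is at most $\zeta$, hence

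$$\mathbb E_e\sum_\omega m_e^\omega(a_e^\omega)^2/n_u^\omega\le2\zeta,$$

where the terms with $n_u^\omega=0$ are omitted. Since $m_e^\omega M_e^\omega=n_u^\omega(b_v^\omega)^2$, the Cauchy–Schwarz inequality gives

$$J(a)=\mathbb E_e\sum_\omega b_v^\omega a_e^\omega\le\sqrt{2\zeta}\,\Big(\mathbb E_e\sum_\omega M_e^\omega\Big)^{1/2}\le2\sqrt\zeta.$$

In general, normalize $\|N\|_r=1$. Write $a=a'+a''$, where $a'$ is the restriction of $a$ to the vertices with $N(u)\le\Delta$. By the first case and homogeneity, $J(a')\le2\Delta\sqrt\zeta$. Also $J(a'')\le\mathbb E[N1_{N>\Delta}]\le\Delta^{1-r}$. Thus

$$J(a)\le2J(a')+2J(a'')\le4\Delta\sqrt\zeta+2\Delta^{1-r}.$$

Choose $\Delta$ large, and then $\zeta$ small. □

From now on, $\zeta$ is given by Lemma 7 for $\eta=\tau/(Dq)$, and $R$ is given by Fact 1. These constants depend only on $D$.

Given a game, let $\Omega_1=U\times\mathbb Z_q^R$ and $\Omega'_1=U'\times\mathbb Z_q^R$, with the product measures. A *random neighbor* $(u,\xi)\in\Omega_1$ of $(v,y)\in\Omega_1'$ is drawn as follows. Choose a random edge $e=(u,v)$ at $v$. Independently for each $i$, set $\xi_{\pi_e(i)}=y_i$ with probability $\rho$, and choose $\xi_{\pi_e(i)}$ uniformly otherwise.

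On the $t$-th powers of these spaces, neighbors are drawn independently in each of the $t$ factors. For a function $F$ on $\Omega_1^t$, let $A_tF$ be the function on $(\Omega'_1)^t$ that gives the mean of $F$ at a random neighbor.

A *group* of $\Omega_1^t$ is a product of $t$ sets of the form $\{u\}\times\text{orbit}$. We write $\bar F$ for the average of $F$ over each group.

**Lemma 8** *Suppose that the game has value at most $\zeta$. For any finite family of functions $F^\omega:\Omega_1\to\mathbb R_+$,*
$$\sum_\omega\|A_1F^\omega\|_2^2\le\kappa^4\,\Big\|\sum_\omega(\bar F^\omega)^2\Big\|_r.$$

**Proof.** Put $H=\sum_\omega(\bar F^\omega)^2$ and $g_v^\omega(y)=\mathbb E_{e\ni v}F^\omega(u,y\circ\pi_e^{-1})$. Then $A_1F^\omega(v,\cdot)=T_\rho g_v^\omega$. Averaging over orbits commutes with permuting the coordinates. So Jensen's inequality gives

$$\sum_\omega\mathbb E_v\|\bar g_v^\omega\|_2^2\le\mathbb EH\le\|H\|_r.$$

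Let $a^\omega(u,i)=\mathrm{Inf}_i(F^\omega(u,\cdot))^{1/2}$. By the triangle inequality, $\mathrm{Inf}_i(g_v^\omega)^{1/2}\le\mathbb E_{e\ni v}a^\omega(u,\pi_e(i))$. In the notation of Lemma 7,

$$N(u)\le D\sum_\omega\|F^\omega(u,\cdot)\|_2^2\le Dq\,\mathbb E_\xi H(u,\xi),$$

so $\|N\|_r\le Dq\|H\|_r$. Lemmas 6 and 7 now give

$$\sum_\omega\|A_1F^\omega\|_2^2\le\kappa^3\|H\|_r+\tau^{-1}J(a)\le(\kappa^3+1)\|H\|_r\le\kappa^4\|H\|_r.\qquad\square$$

Lemma 8 has no additive error, and this allows us to iterate it.

**Lemma 9** *Suppose that the game has value at most $\zeta$. For all $t\ge1$ and all $F:\Omega_1^t\to\mathbb R_+$, we have $\|A_tF\|_2^2\le\kappa^{4t}\|\bar F^2\|_r$.*

**Proof.** The case $t=1$ is contained in Lemma 8. Let $t>1$. For $z\in\Omega_1$ and $\omega\in(\Omega'_1)^{t-1}$, put

$$F^\omega(z)=\sqrt{\Pr[\omega]}\;\big(A_{t-1}F(z,\cdot)\big)(\omega).$$

These functions are nonnegative, and $\|A_tF\|_2^2=\sum_\omega\|A_1F^\omega\|_2^2$.

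Let $F_z$ be the average of the functions $F(z_1,\cdot)$ over the points $z_1$ in the group of $z$. By linearity and the induction hypothesis,

$$\sum_\omega\bar F^\omega(z)^2=\|A_{t-1}F_z\|_2^2\le\kappa^{4(t-1)}\big(\mathbb E_{z'}\bar F(z,z')^{2r}\big)^{1/r}.$$

Take the $r$-norm in $z$ and apply Lemma 8. □

### 4.3 Proof of Theorem 3

Choose an integer $D>5/\varepsilon$. Take a game from Fact 1 and an integer $t\ge1$.

We use the pattern on $\Omega=\Omega_1^t$, with the groups defined above and $L=q^t$. The distribution $W$ is that of two independent neighbors of a random point of $(\Omega'_1)^t$. Both of its marginals are the measure $w$ of $\Omega$, and

$$\sum_{a,b}W(a,b)\,\delta(a)\,\delta'(b)=\langle A_t\delta,A_t\delta'\rangle.$$

Each group consists of $L$ points of equal weight. Apply Lemma 5 to this pattern.

**Suppose that the game has value at least $1/3$.** Let $\sigma$ be an optimal labeling. Put $Y_1=\{(u,\xi):\xi_{\sigma(u)}=0\}$ and $Y=Y_1^t$. The set $Y$ has exactly one point in each group. Hence $w(Y)=1/L$, and the restriction of $W$ to $Y\times Y$ satisfies the group constraints. Therefore $\Phi(1_Y,1_Y)=\|A_11_{Y_1}\|_2^{2t}$.

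Let $\mathrm{sat}(v)$ be the fraction of satisfied edges at $v$. If $y_{\sigma(v)}=0$, then $A_11_{Y_1}(v,y)\ge\rho\,\mathrm{sat}(v)$. By Jensen's inequality,

$$\|A_11_{Y_1}\|_2^2\ge\frac{\rho^2}{9q}\ge\frac{\kappa^{-3}}q.$$

Lemma 5 gives

$$\mathrm{OPT}\ge\kappa^{-3t}/2.\tag{8}$$

**Suppose that the game has value at most $\zeta$.** Put $\theta=L^{-1/2}=\kappa^{-Dt}$. Fix $\delta,\delta'$ and a feasible $\varphi$. Call a group *heavy on the left* if the mean of $\delta$ on it exceeds $\theta$, and *heavy on the right* if the mean of $\delta'$ does.

The groups that are heavy on the left have total weight at most $\mathbb E\delta/\theta$, and similarly on the right. By the group constraints, the pairs $(a,b)$ with a heavy end contribute at most $\theta(\mathbb E\delta+\mathbb E\delta')$ to the value of $\varphi$.

Let $F$ and $F'$ be obtained from $\delta$ and $\delta'$ by setting them to zero on their heavy groups. The other pairs contribute at most

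$$\langle A_tF,A_tF'\rangle\le\tfrac12\big(\|A_tF\|_2^2+\|A_tF'\|_2^2\big).$$

We have $\bar F\le\theta$ and $(\mathbb E\delta)^{1/r}\le(\mathbb E\delta+\theta^2)\,\theta^{2/r-2}$. Therefore

$$\|\bar F^2\|_r\le\theta^{2-1/r}(\mathbb E\delta)^{1/r}\le\theta^{1/r}(\mathbb E\delta+\theta^2)=\kappa^t\theta\,(\mathbb E\delta+1/L).$$

The same holds for $F'$. By Lemma 9, the second hypothesis of Lemma 5 is satisfied with $\psi=3\kappa^{5t}\theta$. Hence

$$\mathrm{OPT}\le45\,\kappa^{5t}L^{-1/2}.\tag{9}$$

**The gap.** Since $\kappa^t=L^{1/(2D)}$, the ratio between (8) and (9) is $L^{1/2-4/D}/90$.

For the first statement, take the largest $t$ with $2q^t+2\le k$. Then $L\ge(k-2)/(2q)$, and the gap exceeds $k^{1/2-\varepsilon}$ when $k$ is large. As $t$ is a constant, the reduction runs in polynomial time.

For the second statement, let $N$ be the size of the game, and take the smallest $t$ with $q^t\ge(\log N)^D$. The pattern has encoding length $N^{O(t)}$. The logarithm of the construction time, and so also $\log n$, is

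$$O(Lt\log N)=O(L^{1+2/D}).$$

This is polylogarithmic in $N$. Moreover $(1/2-4/D)/(1+2/D)\ge1/2-5/D>1/2-\varepsilon$. So the gap exceeds $(\log n)^{1/2-\varepsilon}$ when $N$ is large. □

## 5 Future works

Theorems 1 and 3 determine the exponent of the approximation ratio on trees. We leave the following questions open.

- Can the ratio $O(\sqrt k)$ be improved by a lower-order factor, for instance by semidefinite programming?
- Can the algorithm of Theorem 1 be derandomized?
- What is the best ratio when each connection has its own profit per unit of flow? Lemmas 1 and 2 use the fact that all units have the same value.
- Does the ratio $O(\sqrt{\log n})$ extend to networks of bounded treewidth when each connection may use all of its paths?
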